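# Sharp Optimal Transport Bounds for Domain Adaptation with Learned Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain adaptation (DA) by optimal transport rests on a bound of Redko, Habrard and Sebban, which controls the target error by the Wasserstein distance between a source and a target sample. That bound requires a feature map fixed in advance and a sample size exponential in the dimension. We prove a bound that holds for every sample size $n$ and simultaneously over a class of feature maps, so that the map may be learned from the same data. For bounded $k$-dimensional features, $k\ge3$, and a class of Gaussian complexity $G\ge 1/n$, the remainder is of order $G+(G^{k-2}/n)^{1/(2k-2)}$. When $G\asymp n^{-1/2}$, this gives $n^{-k/(4k-4)}$ in place of the rate $n^{-1/k}$ of uniform convergence. With no restriction on the dimension and only second moments, it gives $n^{-1/4}$. These rates are optimal, even for linear maps and even if the empirical distance is multiplied by an arbitrary constant. For general learned metrics, we show that the corresponding rate is exactly $(\log n/n)^{1/4}$.

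## 1 Introduction

A predictor trained on one distribution is often deployed on another. The theory of DA bounds its target error by its source error, a divergence between the two distributions, and the error $\lambda$ of the best joint hypothesis [2, 3]. Following the use of optimal transport in DA algorithms [4], Redko, Habrard and Sebban [1, Theorem 2] gave a bound of the form
$$\epsilon_T(h)\le\epsilon_S(h)+W_1(\hat\mu_S,\hat\mu_T)+\lambda+r \tag{1}$$
for the cost $\|\phi(x)-\phi(y)\|$, where $\phi$ is a fixed map from a subset of $\mathbb R^d$ to a Hilbert space. Their remainder $r$ is of order $\sqrt{\log(1/\delta)/n}$ at confidence $1-\delta$, provided that $n\ge N_0\delta^{-(d'+2)}$ with $d'>d$. Later works cover Lipschitz hypotheses [5], joint distributions [6], robust learning [7] and concept shift [8]. Their finite-sample bounds also treat the cost as fixed.

Algorithms, however, choose the representation [5] or the metric [9] in order to make $W_1(\hat\mu_S,\hat\mu_T)$ small, and a bound for a fixed cost does not cover their output. The standard remedy is to control the distance from each empirical measure to its population, uniformly over the class, as done for projections in [10, 11]. This costs $n^{-1/k}$ for $k$-dimensional features, which is vacuous once $k$ exceeds $\log n$.

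This paper determines the remainder that (1) really needs in three settings: (i) a fixed feature map with finite variance, (ii) a learned feature map, (iii) an arbitrary learned metric. Only one direction of deviation matters in (1), and we show that it is much smaller than the two-sided error. It can nevertheless be as large as the square root of the complexity of the class.

Section 2 fixes the notation. Section 3 proves the upper bounds, and Section 4 shows that they are tight. Section 5 compares them with earlier results, and Section 6 concludes. Three longer proofs are given in the Supplementary material.

## 2 Definitions and notations

We write $\mu f=\int f\,d\mu$, and $C$ denotes universal constants. We observe independent i.i.d. samples of sizes $N_S,N_T$ from distributions $\mu_S,\mu_T$ on a measurable space $\Omega$. Their empirical measures are $\hat\mu_S,\hat\mu_T$, and
$$n=\min(N_S,N_T),\qquad \nu=\mu_S+\mu_T,\qquad\hat\nu=\hat\mu_S+\hat\mu_T .$$
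Classes of maps and costs are taken countable. The results pass to their closures under uniform convergence.

### 2.1 Optimal transport

A *cost* is a function $c(x,y)=\mathrm{dist}(\phi(x),\phi(y))$, where $\phi$ is a measurable map into a Polish metric space, with finite first moment under $\nu$. Let $W_c$ be the 1-Wasserstein distance between $\phi_\#\mu_S$ and $\phi_\#\mu_T$, that is, the least expected cost of a coupling. Let $\hat W_c$ be its empirical version. By Kantorovich duality [12, Theorem 5.10],
$$W_c=\max_{f\ 1\text{-Lipschitz}}(\mu_T-\mu_S)(f\circ\phi),$$
and likewise for $\hat W_c$. A maximizer is called a *potential*.

When $\phi$ takes values in a separable Hilbert space $\mathcal H$, we use the index $\phi$ instead of $c$. Duality gives
$$|W_\phi-W_\psi|\le\nu\|\phi-\psi\|,\qquad|\hat W_\phi-\hat W_\psi|\le\hat\nu\|\phi-\psi\|. \tag{2}$$

### 2.2 Domain adaptation with a learned representation

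Let $l\ge0$ be a symmetric loss satisfying the triangle inequality, and let $f_S,f_T$ be the labeling functions. Put $\epsilon_S(h,h')=\mu_S\,l(h,h')$ and $\epsilon_S(h)=\epsilon_S(h,f_S)$, and similarly for the target.

Each cost $c$ comes with a hypothesis class $H_c$. **We assume throughout that $x\mapsto l(h(x),h'(x))$ is 1-Lipschitz with respect to $c$ for all $h,h'\in H_c$.** This is weaker than the assumption of [1], where this function equals $\langle w,\phi(x)\rangle$ with $\|w\|\le1$. We set $\lambda_c=\inf_{h\in H_c}(\epsilon_S(h)+\epsilon_T(h))$.

**Definition 1.** Let $\Phi$ be a class of maps $\Omega\to\mathcal H$. Write $\gamma_i(z)=\sum_a\gamma_{ia}z_a$, with coordinates in an orthonormal basis and independent standard Gaussians $\gamma_{ia}$. For i.i.d. $X_i\sim\mu$, let
$$\mathfrak G_N(\mu)=\mathbb E\sup_{\phi\in\Phi}\frac1N\sum_{i=1}^N\gamma_i(\phi(X_i)).$$
The *Gaussian complexity* of $\Phi$ is $\mathfrak G_n(\mu_S)+\mathfrak G_n(\mu_T)$.

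Averaging over subsets of size $n$ shows that $\mathfrak G_N\le\mathfrak G_n$ for $N\ge n$.

**Definition 2.** The *variance* of $\phi$ is $\min_z\frac12\nu\|\phi-z\|^2$. A set has *size $(D,k)$* if, for each $0<t\le D$, it is covered by at most $(D/t)^k$ sets of diameter at most $t$.

If the kernel is bounded by $K$, as in [1], the variance is at most $K$. The unit ball of $\mathbb R^k$ has size $(6,k)$. Learned transport maps, which act on the source only, are covered by placing the two domains on disjoint copies of $\Omega$.

## 3 Generalization bounds with a learned Wasserstein distance

We treat Hilbert-valued representations first, and general metrics afterwards.

### 3.1 A uniform bound relating the source and target error

We start from the population inequality of [1, 5].

**Lemma 1.** *For every $h\in H_c$, $\ \epsilon_T(h)\le\epsilon_S(h)+W_c+\lambda_c$.*

*Proof.* For $h'\in H_c$, the triangle inequality and the Lipschitz assumption give
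$$\epsilon_T(h)\le\epsilon_T(h')+\epsilon_T(h,h')\le\epsilon_T(h')+\epsilon_S(h,h')+W_c\le\epsilon_T(h')+\epsilon_S(h')+\epsilon_S(h)+W_c .\qquad\square$$

*Remark 1.* Equality is possible for every cost. Take the absolute loss, $f_S=f_T=0$ and $H_c=\{0,f\circ\phi\}$, where $f$ is a potential that is nonnegative on $\phi(\Omega)$; one exists if $c$ is bounded. Then $\lambda_c=0$, and $h=f\circ\phi$ has $\epsilon_T(h)-\epsilon_S(h)=W_c$. For a class of bounded costs, the smallest remainder valid in general is therefore exactly $\sup_c(W_c-\hat W_c)$.

The next lemma uses Catoni's influence function [13]. Since this function is 1-Lipschitz, composing it with a potential gives another admissible test function.

**Lemma 2.** *Let $\phi$ have variance at most $\sigma^2>0$, and let $\beta>0$. There is a deterministic 1-Lipschitz $F$, with $\sup F-\inf F\le2\sigma\sqrt{n/\beta}$, such that with probability at least $1-e^{-\beta}$,*
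$$W_\phi\le(\hat\mu_T-\hat\mu_S)(F\circ\phi)+2\sigma\sqrt{\beta/n}.$$

*Proof.* Let $\chi$ be the odd function equal to $-\log(1-x+x^2/2)$ on $[0,1]$ and to $\log2$ on $[1,\infty)$. It is 1-Lipschitz. It satisfies $e^{\chi(x)}\le1+x+x^2/2$, because $(1+x+x^2/2)(1-x+x^2/2)\ge1$ and $1+x+x^2/2\ge1/2$.

Take a potential $f$ vanishing at the point $z$ that defines the variance. Then $u=f\circ\phi$ satisfies $\nu u^2\le2\sigma^2$. Put $t=\sqrt{\beta/n}/\sigma$ and $F=\chi(tf)/t$. As $n\le N_S$, Jensen's inequality gives
$$\mathbb Ee^{nt\hat\mu_S(F\circ\phi)}=\big(\mu_Se^{(n/N_S)\chi(tu)}\big)^{N_S}\le\big(\mu_Se^{\chi(tu)}\big)^n\le e^{nt\mu_Su+nt^2\mu_Su^2/2}.$$
The same computation applies to the target with $-u$. By independence,
$$\mathbb E\exp\big(nt[W_\phi-(\hat\mu_T-\hat\mu_S)(F\circ\phi)]\big)\le e^{nt^2\sigma^2}=e^{\beta}.$$
Markov's inequality concludes the proof. $\square$

Potentials may change abruptly with $\phi$, so we will select them only on a deterministic net. We use symmetrization, the Sudakov–Fernique comparison and Sudakov's minoration in their usual forms [14].

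**Lemma 3.** *Let $\Phi$ have Gaussian complexity at most $G$, and let $\varepsilon>0$. There are a deterministic $\Phi_0\subset\Phi$ and a map $\phi\mapsto\phi^\circ\in\Phi_0$ such that*
$$\log|\Phi_0|\le \frac{CnG^2}{\varepsilon^2},\qquad\sup_\phi\nu\|\phi-\phi^\circ\|\le2\varepsilon+7G,\qquad\mathbb E\sup_\phi\hat\nu\|\phi-\phi^\circ\|\le2\varepsilon+13G .$$

*Proof.* Symmetrization with Gaussian multipliers costs a factor $\sqrt{2\pi}$. Since the norm is 1-Lipschitz, Sudakov–Fernique compares the multiplier process of the functions $\|\phi-\psi\|$ with $\sum_i\gamma_i(\phi(X_i)-\psi(X_i))$. For either sign, this yields
$$\mathbb E\sup_{\phi,\psi}\pm(\hat\nu-\nu)\|\phi-\psi\|\le2\sqrt{2\pi}\,G\le6G. \tag{3}$$

Apply (3) to auxiliary samples of size $n$ from each domain. The supremum and the conditional Gaussian average are both nonnegative, and their sum has mean at most $7G$. Hence some realization $x_1,\dots,x_{2n}$, with $\tilde\nu=\frac1n\sum_i\delta_{x_i}$, satisfies
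$$\sup_{\phi,\psi}(\nu-\tilde\nu)\|\phi-\psi\|\le7G,\qquad\mathbb E_\gamma\sup_\phi\frac1n\sum_i\gamma_i(\phi(x_i))\le7G.$$

Let $\Phi_0$ be a maximal $\varepsilon$-separated set in $L_2(\tilde\nu)$, and let $\phi^\circ$ be a point of $\Phi_0$ nearest to $\phi$. Sudakov's minoration gives $\varepsilon\sqrt{\log|\Phi_0|/n}\le CG$. Cauchy–Schwarz gives $\tilde\nu\|\phi-\phi^\circ\|\le\sqrt2\varepsilon$, which proves the second claim. The third follows from the second and (3). $\square$

A union bound over the net costs $\sqrt{\log|\Phi_0|/n}$. In finite dimension one can do better, whichever potentials are selected. The next lemma is proved in Supplement A.

**Lemma 4.** *Let $\Phi$ have Gaussian complexity at most $G$, and let every $\phi(\Omega)$ have size $(D,k)$ with $k\ge3$. For any finite $\Phi_0\subset\Phi$ and any deterministic 1-Lipschitz functions $f_\psi$,*
$$\mathbb E\max_{\psi\in\Phi_0}(\mu_T-\hat\mu_T-\mu_S+\hat\mu_S)(f_\psi\circ\psi)\le CG+\frac{CD}{\sqrt n}(1+\log|\Phi_0|)^{\frac12-\frac1k}.$$

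We can now state the main result.

**Theorem 1.** *Let $N_S,N_T\ge1$ and $\delta\in(0,1)$, and let $\Phi$ have Gaussian complexity at most $G$. With probability at least $1-\delta$, simultaneously for all $\phi\in\Phi$ and $h\in H_\phi$,*
$$\epsilon_T(h)\le\epsilon_S(h)+\hat W_\phi+\lambda_\phi+r,$$
*where $r$ may be chosen as follows.*

*(a) If $\Phi$ consists of one map, of variance at most $\sigma^2$,*
$$r=2\sigma\sqrt{\log(1/\delta)/n}.$$

*(b) If every $\phi\in\Phi$ has variance at most $\sigma^2$,*
$$r=C\big(G+\sqrt{\sigma G}\big)+4\sigma\sqrt{\log(2/\delta)/n}.$$

*(c) If every $\phi(\Omega)$ has size $(D,k)$ with $k\ge3$,*
$$r=C\left(G+\Big(\frac{D^kG^{k-2}}{n}\Big)^{\frac1{2k-2}}+D\sqrt{\frac{\log(2/\delta)}n}\right).$$

*The constant $C$ is universal. In particular, it does not depend on $k$.*

*Proof.* By Lemma 1 it suffices to bound $\Gamma=\sup_\phi(W_\phi-\hat W_\phi)$. By a limiting argument we may assume $G,\sigma>0$. Part (a) is Lemma 2 with $\beta=\log(1/\delta)$.

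(b) Take the net of Lemma 3, and put $\beta_0=\log(2/\delta)$ and $\beta=\beta_0+\log|\Phi_0|$. With probability at least $1-\delta/2$, the inequality of Lemma 2 holds for all $\psi\in\Phi_0$, with functions $F_\psi$ of oscillation at most $b=2\sigma\sqrt{n/\beta}$. Testing $\hat W_\phi$ with $F_{\phi^\circ}$ gives
$$(\hat\mu_T-\hat\mu_S)(F_{\phi^\circ}\circ\phi^\circ)\le\hat W_\phi+Z,\qquad Z=\sup_\phi\hat\nu\min(\|\phi-\phi^\circ\|,b).$$
On that event, (2) therefore yields $\Gamma\le2\varepsilon+7G+2\sigma\sqrt{\beta/n}+Z$.

The variable $Y=nZ/b$ is a supremum of sums of independent $[0,1]$-valued terms. It is thus self-bounding, and $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$ by [15, Theorem 6.12]. So with probability at least $1-\delta/2$,
$$Z\le2\mathbb EZ+b\beta_0/n\le4\varepsilon+26G+2\sigma\sqrt{\beta_0/n}.$$
Altogether $\Gamma\le6\varepsilon+33G+C\sigma G/\varepsilon+4\sigma\sqrt{\beta_0/n}$. Choose $\varepsilon=\sqrt{\sigma G}$.

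(c) For $\psi\in\Phi_0$ with potential $f_\psi$, duality gives
$$W_\psi-\hat W_\psi\le(\mu_T-\hat\mu_T-\mu_S+\hat\mu_S)(f_\psi\circ\psi).$$
By (2) and Lemmas 3 and 4,
$$\mathbb E\Gamma\le C\Big(\varepsilon+G+\frac D{\sqrt n}+Dn^{-1/k}(G/\varepsilon)^{1-2/k}\Big).$$
The first and last terms coincide at $\varepsilon=(D^kG^{k-2}/n)^{1/(2k-2)}$. Changing one observation changes $\Gamma$ by at most $D/N_S$ or $D/N_T$. McDiarmid's inequality then gives $\Gamma\le\mathbb E\Gamma+D\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$. $\square$

The middle term of (c) is the geometric mean $G^\theta(Dn^{-1/k})^{1-\theta}$, with $\theta=\frac{k-2}{2k-2}$. It improves on $Dn^{-1/k}$ whenever $G\ll Dn^{-1/k}$.

The theorem justifies minimizing the empirical distance. If $\hat\phi$ minimizes $\hat W_\phi$, then $W_{\hat\phi}\le\hat W_{\phi^*}+r$ for every $\phi^*\in\Phi$. With (b), the only dimension that enters is that of the comparator $\phi^*$, through the bias of $\hat W_{\phi^*}$. The other maps in the class may have features of any dimension.

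### 3.2 A learning bound for arbitrary metrics

We now drop the Hilbert structure. For a class $\mathcal C$ of costs and independent uniform signs $\varsigma_a$, let
$$\mathfrak R_m=\sup_{(x_a,y_a)_{a\le m}}\mathbb E\sup_{c\in\mathcal C}\frac1m\sum_{a=1}^m\varsigma_a\,c(x_a,y_a).$$
The next proof applies Maurey's sampling argument [16] to the optimal coupling, and obtains a compression scheme in the sense of [17].

**Theorem 2.** *Let all costs in $\mathcal C$ be bounded by $D$, and fix $m\ge1$. With probability at least $1-\delta$, for all $c\in\mathcal C$ and $h\in H_c$,*
$$\epsilon_T(h)\le\epsilon_S(h)+\hat W_c+\lambda_c+4\mathfrak R_m+\frac{2Dm}n+D\sqrt{\frac{m\log(N_SN_T)+\log(1/\delta)}n}.$$

*Proof.* Let $\tau$ be a list of $m$ pairs, each made of a source index and a target index. Let $\pi_\tau$ be the empirical measure of the corresponding pairs of observations. Fix $\eta>0$, and let $c_\tau$ be the first cost in $\mathcal C$ that maximizes $W_c-\pi_\tau c$ up to $\eta$. It depends only on the observations listed in $\tau$.

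Replace these observations by fresh copies. The modified samples are independent of $c_\tau$, and their distance for the cost $c_\tau$ differs from $\hat W_{c_\tau}$ by at most $2Dm/n$. Apply Hoeffding's inequality to a potential of $c_\tau$, and take a union bound over the $(N_SN_T)^m$ lists. With probability at least $1-\delta$, every $\tau$ satisfies
$$W_{c_\tau}-\hat W_{c_\tau}\le\frac{2Dm}n+D\sqrt{\frac{m\log(N_SN_T)+\log(1/\delta)}n}.$$

Now take any $c$, with optimal empirical coupling $\hat\pi$, and draw $m$ pairs independently from $\hat\pi$. Symmetrization gives $\mathbb E\sup_{c',c''}(\pi_\tau-\hat\pi)(c'-c'')\le4\mathfrak R_m$, so some list $\tau$ satisfies this bound. For that list,
$$\begin{aligned}W_c-\hat W_c&=W_c-\pi_\tau c+(\pi_\tau-\hat\pi)c\\&\le W_{c_\tau}-\hat\pi c_\tau+\eta+(\pi_\tau-\hat\pi)(c-c_\tau)\\&\le W_{c_\tau}-\hat W_{c_\tau}+\eta+4\mathfrak R_m .\end{aligned}$$
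The second line uses the definition of $c_\tau$, and the third uses that $\hat\pi$ is a coupling. Let $\eta\to0$ and apply Lemma 1. $\square$

If $N_S=N_T=n$ and $\mathfrak R_m=O(m^{-1/2})$, the choice $m\asymp\sqrt{n/\log n}$ gives a remainder of order $(\log n/n)^{1/4}$.

This covers Mahalanobis costs $\|A(x-y)\|$ with $\|A\|_F\le B$, on a set of diameter 1 in any dimension. Indeed, for a standard Gaussian vector $\gamma$ we have $\|Av\|=\sqrt{\pi/2}\,\mathbb E|\langle A^\top\gamma,v\rangle|$ and $\mathbb E\|A^\top\gamma\|\le B$. The contraction inequality then gives $\mathfrak R_m\le B\sqrt{\pi/(2m)}$.

## 4 Tightness of the bounds

In this section $N_S=N_T=n$, and the labels and hypotheses are those of Remark 1.

The constant 2 in Theorem 1(a) is optimal. Let $\phi$ take the values $\pm1$, with mean $-a$ on the source and $a>0$ on the target. Then $\sigma=1$, and $\sqrt n(\hat W_\phi-W_\phi)$ converges in law to $\mathcal N(0,2-2a^2)$. Letting $a,\delta\to0$ excludes any smaller constant.

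For parts (b) and (c), we construct a class in which minimizing the empirical distance fits the sampling noise. A small translation along a segment has the same effect as carrying a small mass across its whole length, and small translations form a class of low complexity. The following lemma is proved in Supplement B.

**Lemma 5.** *For every $\eta\in(0,1/64]$ there are $\kappa_0>0$ and $C_\eta\ge1$ with the following property. Let $k\ge3$ and $1280\le K\le\kappa_0^2n$ be integers, and put $\rho=\frac12K^{1/2-1/k}/\sqrt n$. There are distributions on a bounded Euclidean set $\Omega$, and a class of linear maps sending $\Omega$ into the unit ball of $\mathbb R^k$, such that:*

- *the Gaussian complexity is at most $C_\eta K^{1-1/k}/n$;*
- *some map in the class has $W_\phi=0$;*
- *with probability at least $0.7$, every minimizer $\hat\phi$ of $\hat W_\phi$ has $\hat W_{\hat\phi}\le\eta\rho$ and $W_{\hat\phi}\ge\rho/32$.*

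**Theorem 3.** *For every $M\ge1$ there is $\alpha>0$ with the following property. Let $k\ge3$ be an integer and $1/(\alpha n)\le G\le1$. There is a DA problem with a class of linear maps into the unit ball of $\mathbb R^k$, of Gaussian complexity at most $G$, such that with probability at least $1/2$ some $\phi$ and $h\in H_\phi$ satisfy*
$$\epsilon_T(h)\ge\epsilon_S(h)+M\hat W_\phi+\lambda_\phi+\alpha\Big(G+(G^{k-2}/n)^{\frac1{2k-2}}\Big).$$

*Proof.* Put $\Delta=(G^{k-2}/n)^{1/(2k-2)}$, which lies between $G$ and $n^{-1/k}$. By Remark 1, we must bound $W_\phi-M\hat W_\phi$ from below.

Suppose that $G\le n^{-1/k}$. Apply Lemma 5 with $\eta=1/(64M)$ and
$$K=\big\lfloor\min\{(nG/C_\eta)^{k/(k-1)},\ \kappa_0^2n\}\big\rfloor.$$
Since $n\ge nG\ge1/\alpha$, we have $K\ge1280$ when $\alpha$ is small. Moreover $\rho\ge\alpha'\min(\Delta,n^{-1/k})=\alpha'\Delta$, where $\alpha'>0$ depends only on $M$. The claim follows from $W_{\hat\phi}-M\hat W_{\hat\phi}\ge\rho/64$ and $\Delta\ge G$.

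Suppose that $G>n^{-1/k}$, so that $\Delta\le G$. Let $\mu_S=\delta_0$, and let $\mu_T$ be uniform on the standard basis of $\mathbb R^{2n}$. The maps $\phi_s(x)=(\langle s,x\rangle,0,\dots,0)$, $s\in\{0,G\}^{2n}$, have Gaussian complexity at most $G$. Set $s_i=G$ exactly for the basis vectors that were not observed. Then $\hat W_{\phi_s}=0$ and $W_{\phi_s}\ge G/2$. $\square$

At a fixed confidence level, this matches Theorem 1(c) up to constants independent of $n$, $k$ and $G$. For $k\ge\log_2n$ we have $\Delta\ge\sqrt G/2$, so it also matches Theorem 1(b).

For general metrics, the logarithm in Theorem 2 is necessary. The proof is in Supplement C.

**Theorem 4.** *For all large $n$, there are distributions on a finite set and a class of metrics bounded by 6, with $\mathfrak R_m\le C/\sqrt m$ for all $m$, such that with probability at least $1/2$,*
$$\sup_c(W_c-\hat W_c)\ge C^{-1}(\log n/n)^{1/4}.$$

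## 5 Comparison to other existing bounds

For a fixed cost, the proof in [1] passes through $W_1(\mu_S,\hat\mu_S)$ and $W_1(\mu_T,\hat\mu_T)$. These can be of order $n^{-1/d}$ [18], so that route does not deliver a root-$n$ remainder in general. Theorem 1(a) gives this remainder with no condition on $n$. For bounded costs, such a bound is a folklore consequence of the nonnegative bias and the concentration of the empirical distance (see [19, 20]). Part (a) adds that a second moment suffices, with the optimal constant. Our main contribution concerns learned costs.

There, the closest results we know are the uniform two-sided bounds of order $n^{-1/k}+\sqrt{dk\log n/n}$ for projections from $\mathbb R^d$ to $\mathbb R^k$ [10, 11], and the limit laws for estimated costs under Donsker conditions [21]. No two-sided bound can improve on $n^{-1/k}$ in general. For bounded classes of complexity $O(n^{-1/2})$, the remainders compare as follows.

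| Learned cost | Two-sided uniform convergence, at best | This paper (optimal) |
|---|---|---|
| features in $\mathbb R^3$ | $n^{-1/3}$ | $n^{-3/8}$ |
| features in $\mathbb R^k$, $k\ge3$ | $n^{-1/k}$ | $n^{-k/(4k-4)}$ |
| features in a Hilbert space | no rate | $n^{-1/4}$ |
| arbitrary metrics | no rate | $(\log n/n)^{1/4}$ |

The scheme used for part (b), robust estimation on a net followed by control of the oscillations, comes from Lugosi and Mendelson [22]. The chaining of compositions in Lemma 4 is in the spirit of Maurer [23]. To our knowledge, the rates in the last column and their lower bounds are new.

Three qualifications are in order. First, optimality is in the worst case over classes of a given complexity. For classes with few parameters, a union bound over a fine net does better. Second, the observed term $\hat W_\phi$ may itself be biased upward, and our results concern only what must be added to it. Third, the lower bounds use Lipschitz losses. If all losses are linear in $\phi$, the maximum mean discrepancy gives a smaller divergence term [24].

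## 6 Conclusion

The Wasserstein bound for DA holds at every sample size and survives learning the representation from the same data. For Hilbert-valued features, the worst-case price is a geometric mean of the complexity of the class and $n^{-1/k}$. It becomes the square root of the complexity in high dimension, and no constant factor in front of the empirical distance removes it. Two questions remain open: the exact remainder for $k=2$, and a characterization of the remainder for each individual class.

## Supplementary material

### A Proof of Lemma 4

We use Talagrand's majorizing measure theorem [25] in the following form. For a finite subset $T$ of a Hilbert space, $\mathbb E\max_{t\in T}\gamma(t)$ is within universal factors of
$$\inf\ \max_{t\in T}\sum_{s\ge0}2^{s/2}\,\mathrm{dist}(t,T_s),$$
where the infimum is over sets with $|T_0|=1$ and $|T_s|\le2^{2^s}$. Requiring $T_s\subset T$ changes this quantity by at most a factor 2.

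**Nets of Lipschitz functions.** Let $Z$ have size $(D,k)$. We claim that the 1-Lipschitz functions $Z\to[0,D]$ have a uniform net of radius $5D2^{-s/k}$ with at most $2^{2^s}$ elements. The argument is that of Kolmogorov and Tikhomirov [26].

For $s\le1$, one function suffices. For $s\ge2$, put $t_j=2^jD(3/2^s)^{1/k}$ for those $j\ge0$ with $t_j\le D$. Choose $t_j$-nets $Z_j\subset Z$ with at most $(D/t_j)^k$ points, and encode $f$ by the integers $\lfloor f(z)/t_j\rfloor$, $z\in Z_j$.

At the coarsest level each integer takes at most two values. Given level $j+1$, each integer at level $j$ takes at most six values, since $z$ is within $2t_j$ of $Z_{j+1}$. The binary logarithm of the number of codes is therefore at most $\frac87(\log_26)2^s/3\le2^s$. Functions with the same code differ by at most $3t_0\le5D2^{-s/k}$, which proves the claim.

**Chaining.** Add a constant to $f_\psi$ so that it maps $\psi(\Omega)$ into $[0,D]$, and then clip it to $[0,D]$ on all of $\mathcal H$. Put $u_\psi=f_\psi\circ\psi$. Condition on one of the two samples, of size $N$, and measure distances in its empirical $L_2$ norm. Let $\hat G$ be the conditional Gaussian average of Definition 1. The majorizing measure theorem provides $\Psi_s\subset\Phi_0$ with $|\Psi_s|\le2^{2^s}$ and
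$$\max_{\psi\in\Phi_0}\sum_s2^{s/2}\,\mathrm{dist}(\psi,\Psi_s)\le C\sqrt N\hat G .$$

Let $s_*\ge1$ be the least integer with $2^{2^{s_*}}\ge|\Phi_0|$. Put $U_0=\{0\}$, and $U_s=\{u_\psi:\psi\in\Phi_0\}$ for $s\ge s_*$. For $1\le s<s_*$, let $U_s$ consist of the functions $f\circ\psi'$, where $\psi'\in\Psi_{s-1}$ and $f$ belongs to the net of level $s-1$ for $\psi'(\Omega)$. Then $|U_s|\le2^{2^s}$. Passing through $f_\psi\circ\psi'$ shows that
$$\mathrm{dist}(u_\psi,U_s)\le\mathrm{dist}(\psi,\Psi_{s-1})+5D2^{-(s-1)/k}\qquad(1\le s<s_*).$$
Since $\frac12-\frac1k\ge\frac16$, summing the geometric series gives
$$\sum_s2^{s/2}\,\mathrm{dist}(u_\psi,U_s)\le C\sqrt N\hat G+CD\,2^{s_*(1/2-1/k)}.$$
Also $2^{s_*}\le2+2\log_2|\Phi_0|$. The normalized Gaussian average of $\{u_\psi\}$ is thus at most $C\hat G+CD(1+\log|\Phi_0|)^{1/2-1/k}/\sqrt N$. Symmetrize, and add the contributions of the two domains. $\square$

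### B Proof of Lemma 5

**Construction.** We choose $b\ge4$, an integer $q\ge2$ and $\kappa_0\le1/2$ at the end, depending only on $\eta$. Put
$$\ell=\tfrac12K^{-1/k},\qquad\kappa=\sqrt{K/n},\qquad L=b\ell,\qquad R^2=80Kq\kappa^2,$$
so that $\rho=\ell\kappa$.

By volume comparison, the centered ball of radius $1/2$ in $\mathbb R^k$ contains points $z_1,\dots,z_K$ at mutual distances at least $\ell$. For $i\ge0$, let $\mathcal N_i$ be a maximal $r_i$-separated subset of this ball, where $r_i=2^iL$. It has at most $(2/r_i)^k$ points if $r_i\le1$, and one point otherwise. Let $o_j\in\mathcal N_0$ be nearest to $z_j$, and put $v_j=z_j-o_j$. Then $\|v_j\|\le\min(L,1)$.

Let $P$ be the law of $(J,U)$, where $J$ is uniform on $\{1,\dots,K\}$ and $U\sim\frac12\delta_1+\frac12\mathrm{Unif}[0,1)$ is independent of $J$. Put $p(j,t)=o_j+tv_j$ and $t_i=i/q$. Define the cells $I_{ji}=\{j\}\times[t_{i-1},t_i)$, each of mass $1/(2Kq)$.

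A target point is $(p(J,U),0)\in\mathbb R^k\times\mathbb R^{Kq}$. A source point is $(p(J,U),w)$, where $w_{ji}=\mathbf 1\{(J,U)\in I_{ji}\}$. The class consists of the linear maps
$$\phi_s(p,w)=p+\sum_{j,i}s_{ji}w_{ji}v_j,\qquad s\in\mathcal S=\{\|s\|_\infty\le\tfrac12,\ \|s\|_2\le R\}.$$
We write $W_s,\hat W_s$ for their distances. These maps take values in the unit ball, and $W_0=0$. By Cauchy–Schwarz, their Gaussian complexity is at most
$$LR/\sqrt n\le9b\sqrt q\,\kappa\rho=\tfrac92b\sqrt q\,K^{1-1/k}/n.$$

Let $P_S,P_T$ be the empirical laws of $(J,U)$ in the two samples, and put $\xi=P_T-P_S$ and $\zeta=P_S-P$. Below, $f$ ranges over the 1-Lipschitz functions on $\mathbb R^k$. The function $f_j(t)=f(o_j+tv_j)$ is $L$-Lipschitz on $\mathbb R$. Define $f^s(j,t)=f_j(t+s_{ji})$ on $I_{ji}$, and $f^s(j,1)=f_j(1)$. Then $W_s=\sup_fP(f^s-f^0)$, while $\hat W_s$ is the supremum over $f$ of
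$$P_Tf^0-P_Sf^s=\xi f^0-P(f^s-f^0)-\zeta(f^s-f^0). \tag{4}$$
With $E_1=\sup_{f,\,s\in\mathcal S}|\zeta(f^s-f^0)|$, it follows that
$$\hat W_0\le\hat W_s+W_s+E_1\qquad(s\in\mathcal S). \tag{5}$$

**Step 1: the sampling noise is large.** Let $B_j(z)=(\ell/2-\|z-z_j\|)_+$. Every sum $\sum_j\pm B_j$ is 1-Lipschitz, so
$$\hat W_0\ge Z:=\sum_j|\xi(B_j\circ p)|.$$

Pair the source and target observations by index. Then $n\xi(B_j\circ p)$ is a sum of $n$ independent symmetric terms, each of which has absolute value $\ell/2$ with probability at least $1/(4K)$. By Hölder's inequality, a binomial variable $Y$ with mean at least 1 satisfies $\mathbb E\sqrt Y\ge\sqrt{\mathbb EY/2}$. Since $n\ge4K$, Khintchine's inequality gives
$$\mathbb EZ\ge K\cdot\frac1{\sqrt2\,n}\cdot\frac\ell2\sqrt{\frac n{8K}}=\frac\rho8.$$
One observation changes $Z$ by at most $\ell/n$, so $\operatorname{Var}Z\le\ell^2/(2n)=\rho^2/(2K)$. By Chebyshev's inequality, $\hat W_0\ge\rho/16$ with probability at least $1-128/K\ge0.9$.

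**Step 2: three error terms are small.** On $I_{ji}$, the function $f^s-f^0$ is $2L$-Lipschitz and is at most $L|s_{ji}|$ in absolute value. Write it as its value at $t_{i-1}$ plus the integral of its derivative. This gives
$$E_1\le LR\Big(\sum_{j,i}\zeta(I_{ji})^2\Big)^{1/2}+2L\sum_{j,i}\int_{t_{i-1}}^{t_i}\big|\zeta(\{j\}\times(t,t_i))\big|\,dt.$$
Each integrand has mean at most $(2Kqn)^{-1/2}$. Hence $\mathbb EE_1\le9b\sqrt q\,\kappa\rho+2b\rho/\sqrt q$.

Put $\bar f(j,t)=f_j(\lfloor qt\rfloor/q)$ and $E_2=\sup_f|\xi(f^0-\bar f)|$. The same integral representation gives $\mathbb EE_2\le b\rho/\sqrt q$.

Let $E_3=\sup_f|\sum_jf(o_j)\,\xi(J=j)|$. Send each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i+1}$, and telescope $f(o_j)$ along the resulting chain. The $i$-th increment is a function on $\mathcal N_i$ bounded by $2r_i$. For $r_i\le1$ we have $|\mathcal N_i|\le K(4/(2^ib))^k\le K(4/(2^ib))^3$. Therefore
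$$\mathbb EE_3\le\sum_{i:\,r_i\le1}2r_i\sqrt{2|\mathcal N_i|/n}\le\frac{16\sqrt2\,\rho}{\sqrt b}\sum_{i\ge0}2^{-i/2}\le\frac{80\rho}{\sqrt b}.$$

**Step 3: some map cancels the noise.** Put $y_{ji}=2K\xi(\{j\}\times[t_i,1])$ and $d_{ji}=f_j(t_i)-f_j(t_{i-1})$. Summation by parts gives
$$\xi\bar f=\sum_jf(o_j)\,\xi(J=j)+\frac1{2K}\sum_{j,i}y_{ji}d_{ji}.$$
Since $\mathbb Ey_{ji}^2\le8\kappa^2$, we have $\|y\|_2\le R$ with probability at least $0.9$. On this event, $s_{ji}=y_{ji}\mathbf 1\{|y_{ji}|\le1/2\}$ defines an element of $\mathcal S$. A change of variables gives
$$P(f^s-f^0)=\frac1{2K}\sum_{j,i}\int_0^{s_{ji}}\big[f_j(t_i+u)-f_j(t_{i-1}+u)\big]\,du.$$
Each integral differs from $y_{ji}d_{ji}$ by at most $Ly_{ji}^2$. For $|y_{ji}|\le1/2$ this follows from the Lipschitz property. Otherwise the integral vanishes, and $|y_{ji}d_{ji}|\le L|y_{ji}|/q\le Ly_{ji}^2$.

The total error is thus at most $LR^2/(2K)=40qb\kappa\rho$. By (4),
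$$\hat W_s\le E:=E_1+E_2+E_3+40qb\kappa\rho,\qquad\mathbb EE\le\rho\Big(\frac{80}{\sqrt b}+\frac{3b}{\sqrt q}+49qb\kappa\Big).$$

**Conclusion.** Choose $b$, then $q$, then $\kappa_0$, so that the last bracket is at most $\eta/10$ for $\kappa\le\kappa_0$. Then $E\le\eta\rho$ with probability at least $0.9$. All three events hold together with probability at least $0.7$. In that case every minimizer $\hat s$ has $\hat W_{\hat s}\le\eta\rho$, and (5) gives $W_{\hat s}\ge\rho/16-2\eta\rho\ge\rho/32$. $\square$

### C Proof of Theorem 4

Take the construction of Supplement B with $\eta=1/64$ and $k=K=\lceil\sqrt{n\log n}\rceil$. Then $q$ is a universal constant, $\kappa\asymp(\log n/n)^{1/4}$ and $\rho\ge\kappa/4$. With probability at least $0.7$, some $s\in\mathcal S$ has $W_s-\hat W_s\ge\kappa/256$.

**Discretization.** Fix a small constant $\omega>0$, and let $Q=\omega\kappa\mathbb Z\cap[-\kappa/\omega,\kappa/\omega]$. Its cardinality depends only on $\omega$. Round each $s_{ji}$ toward zero to $s'_{ji}\in Q$. Then
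$$|s_{ji}-s'_{ji}|\le\omega\kappa+\omega s_{ji}^2/\kappa,\qquad\|s-s'\|_2\le R.$$
By (2), rounding changes $W_s$ by at most $41\omega\kappa$. It changes $\hat W_s$ by at most $41\omega\kappa+R(\sum\zeta(I_{ji})^2)^{1/2}$, and the last term has mean $O(\kappa^2)$.

Next, round $U$ down to the grid of mesh $1/(q\lceil1/(\omega\kappa)\rceil)$. This preserves the cells and changes each distance by at most $2\omega\kappa$. Now $(J,U)$ ranges over a finite set $V$ with $|V|=O(\sqrt{Kn})$. For $\omega$ small and $n$ large, with probability at least $0.6$ some $s\in Q^{Kq}$ satisfies
$$W_s-\hat W_s\ge\kappa/512. \tag{6}$$

**The metrics.** Split the cells into $O(K/\log n)$ blocks of $g=\lfloor\log n/(8\log|Q|)\rfloor$ cells, padding the last block. Identify $\Lambda=Q^g$ with a cyclic group, and note that $|\Lambda|\le n^{1/8}$. For $x\in V$, let $s[x]\in\Lambda$ be the restriction of $s$ to the block containing $x$. Points with $U=1$ are assigned to the first block. The source feature of $x$ depends on $s$ only through $s[x]$, and we write it as $\varphi(x,s[x])$.

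Let the two domains be disjoint copies of $V\times\Lambda$, each with the rounded law of $(J,U)$ and an independent uniform tag in $\Lambda$. Distinct points of the same copy are at distance 3. Between a source point $(x,a)$ and a target point $(y,a')$, set
$$c_s=3+\|\varphi(x,a-a')-p(y)\|+\frac{2\kappa}\omega\mathbf 1\{a-a'\ne s[x]\}.$$
For large $n$ all nonzero values lie in $[3,6]$, so $c_s$ is a metric.

Up to a term independent of $s$, the cost $c_s$ is a linear function of the indicator vector of the pair (block of $x$, $a-a'$). Its coefficient vector has one nonzero entry per block, of size $2\kappa/\omega$, and hence has norm $O(\kappa\sqrt{K/\log n})=O(1)$. By Cauchy–Schwarz, $\mathfrak R_m\le C/\sqrt m$.

**The gap.** Changing the second argument of $\varphi$ moves it by at most $2\kappa/\omega$. Hence $c_s\ge3+\|\varphi(x,s[x])-p(y)\|$. Equality holds when $a-a'=s[x]$, and the excess is otherwise at most $4\kappa/\omega$. In particular, $W_{c_s}\ge3+W_s$.

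Condition on the $V$-coordinates of both samples. Fix $s$ satisfying (6), and an optimal matching for $\hat W_s$. The $n_x$ source observations located at $x$ may exchange partners without changing the cost of that matching. Their tags $a$, and the shifted tags $a'+s[x]$ of their partners, are two independent uniform samples from $\Lambda$.

Under the best exchange, the number of pairs with $a-a'\ne s[x]$ is half the $\ell_1$ distance between the two histograms. Its mean is at most $\sqrt{|\Lambda|n_x}$. The overall fraction of such pairs therefore has mean at most $\sqrt{|\Lambda||V|/n}$, which tends to zero. With conditional probability tending to one, $\hat W_{c_s}\le3+\hat W_s+\kappa/1024$. Together with (6), this gives $W_{c_s}-\hat W_{c_s}\ge\kappa/1024$ with probability at least $1/2$. $\square$
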